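\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\DeclareMathOperator{\rank}{rank}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Degree and Galois group of polynomial optimization]
{Algebraic Degree and Galois Group of Polynomial Optimization
with Arbitrary Nonlinear Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study polynomial optimization problems whose nonlinear terms are
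arbitrary and whose terms of degree at most one are generic.
We express the number of complex critical points as a bidegree, and give a
necessary and sufficient condition for it to equal the number found by Nie
and Ranestad for fully generic data.
Our main result is that the Galois group of the critical points is the full
symmetric group, provided that some constraint is nonlinear and the Hessian
of the Lagrangian has generic rank larger than the dimension of the feasible set.
For almost all rational data, each optimal coordinate then has degree exactly
the number of critical points, and is not expressible by radicals if this
number exceeds four.
The theorem holds on any irreducible variety.
We apply it to generic objectives, quadratically constrained quadratic
programming, nearest point problems and $p$-th order cone programming.
\end{abstract}

\keywords{algebraic degree, polynomial optimization, Galois group,
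monodromy, critical point, solvability by radicals}

\maketitle

\section{Introduction}

Let $f_0,\dots,f_m$ be polynomials of degrees $d_0,\dots,d_m$ in $n>m$
variables, and consider
\begin{equation}\label{POP}
\min_{x\in\R^n}\ f_0(x)\qquad\text{s.t.}\qquad f_1(x)=\dots=f_m(x)=0 .
\end{equation}
A problem with inequalities takes this form once its active set is fixed.
Nie and Ranestad \cite[Theorem~2.2]{NR} proved that if all coefficients of all
$f_i$ are generic, then \eqref{POP} has
\begin{equation}\label{NRnumber}
\Delta=d_1\cdots d_m\,D_{n-m}(d_0-1,\dots,d_m-1)
\end{equation}
complex critical points. Here $D_k$ is the complete homogeneous symmetric
polynomial of degree $k$. The number of critical points is called the
\emph{algebraic degree}. For special data with a finite critical system, their
theorem gives $\Delta$ as an upper bound.

Two questions remain. The nonlinear terms of a model are usually prescribed,
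so how much genericity does the formula need? And does the count measure the
difficulty of solving the problem exactly, or can an optimizer be reached
through equations of smaller degree? The second question is about the Galois
group of the critical points. Some examples show what can happen.

Minimize $c^Tx$ subject to $x_1^d+\dots+x_n^d=b$, where $d\ge2$. For generic
$b,c$ there are $\Delta=d(d-1)^{n-1}$ critical points. They satisfy
$x_j^{d-1}=\kappa c_j$ for a scalar $\kappa$, and so all of them are given by
radicals. A large algebraic degree is thus compatible with a closed formula.

Another example is the approximation of a matrix with $k$ singular values by
one of rank $\rho$. It has $\binom k\rho$ critical points, and its Galois group
is only $S_k$, acting on subsets. This is computed by Duff
\cite[Theorem~7]{Duf}, who asks when nearest point problems have full symmetric
group. The use of Galois groups to exclude closed formulas in optimization goes
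back at least to Bajaj \cite{Baj}. Esterov \cite{Es1} proved that a reduced
irreducible square system with generic coefficients has full symmetric group.
This does not cover critical equations, whose coefficients depend on each other.

The count itself has been extended in several directions. For generic
coefficients on prescribed supports, Lindberg, Monin and Rose \cite{LMR} give
formulas under admissibility assumptions, and Esterov \cite[Theorem~1.8]{Es2}
counts the critical points in the torus for all supports. For a generic linear
objective on a generic affine section of any variety, Maxim, Rodriguez, Wang and
Wu \cite[Theorem~1.4]{MRWW} identify the count with a bidegree of the conormal
variety; see \cite{Goe} for recent computations. These theorems do not
determine the Galois group.

In this paper we take $1\le m<n$, fix \emph{arbitrary} polynomials
$h_0,\dots,h_m$, and put
\begin{equation}\label{family}
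f_0=h_0+c^Tx,\qquad f_i=h_i+a_i^Tx+b_i\quad(i=1,\dots,m),
\end{equation}
where only $c,a_i,b_i$ are generic. Let $\delta$ be the algebraic degree, and let
$r$ be the largest rank of the Hessian
$\nabla^2(h_0+\sum\lambda_ih_i)(x)$ over all $x$ and $\lambda$.
We prove the following.
\begin{itemize}
\item The degree $\delta$ is a bidegree of a variety that depends only on the
$h_i$, and $\delta>0$ if and only if $r\ge n-m$. It equals $\Delta$ if and only
if the leading forms satisfy the explicit condition \eqref{star}.
\item If some constraint is nonlinear and $r>n-m$, then the Galois group is the
full symmetric group $S_\delta$. The rank inequality is automatic when some
constraint is nonlinear and $\delta=\Delta$.
\item The fully generic problem of \cite{NR} has Galois group $S_\Delta$, for all
degrees and all $m<n$. So it is solvable by radicals only when $\Delta\le4$.
\end{itemize}
The second statement is our main result (Theorem~\ref{thm:galois}). It remains
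true in the presence of further constraints that are not perturbed at all and
define any irreducible variety. When every constraint is linear, we prove it
under the extra assumption that the leading form of the objective is not a power
of a linear form. We do not know whether this assumption is needed.

A property holds for \emph{generic} data if it holds on a nonempty Zariski open
set. This set may depend on the fixed polynomials and varieties. All varieties
are complex.

Section~2 computes the algebraic degree, Section~3 determines the Galois group,
and Section~4 treats some special classes of problems.

\section{A general formula for the degree}

It is convenient to move all the nonlinearity of the constraints into one
variety. Let $Y\subset\C^N$ be an irreducible closed subvariety of dimension
$n$, let $h$ be any polynomial on $\C^N$, and let $1\le m<n$. We study the
complex critical points, in the smooth locus $Y^\circ$, of the problem
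\begin{equation}\label{GP}
\min\ h(z)+c^Tz\qquad\text{s.t.}\qquad z\in Y,\quad Az+b=0 .
\end{equation}
The data $\theta=(c,A,b)$ range over $P=\C^N\times\C^{m\times N}\times\C^m$.

Write $T_z\subset\C^N$ for the tangent space at $z\in Y^\circ$, regarded as a
linear subspace, and define
\[
\Lambda=\{(z,\xi)\in Y^\circ\times\C^N:\ \xi-\nabla h(z)\text{ annihilates }T_z\}.
\]
This is an affine bundle over $Y^\circ$, so it is smooth and irreducible of
dimension $N$. For $(z,\xi)\in\Lambda$, the function $w\mapsto h(w)-\xi^Tw$ on
$Y$ is critical at $z$. Its Hessian is a symmetric bilinear form $Q_{z,\xi}$ on
$T_z$. Put
\[
r=\max_{(z,\xi)\in\Lambda}\rank Q_{z,\xi}.
\]
After a permutation of coordinates, $Y^\circ$ is locally a graph
$z=(x,\psi_1(x),\dots,\psi_{N-n}(x))$. Let $\psi_0(x)=h(z)$ and
$\psi_\lambda=\psi_0+\sum\lambda_j\psi_j$. The points of $\Lambda$ over $z$ and
their forms are
\begin{equation}\label{local}
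\xi=(\nabla\psi_\lambda(x),-\lambda),\qquad Q_{z,\xi}=\nabla^2\psi_\lambda(x)
\qquad(\lambda\in\C^{N-n}).
\end{equation}
Let $\Xi$ be the closure of the image of $\Lambda$ under $(z,\xi)\mapsto\xi$. By
\eqref{local} this map has generic rank $N-n+r$. Hence $\dim\Xi=N-n+r$, and the
generic fiber of $\Lambda\to\Xi$ has dimension $n-r$.

The Karush--Kuhn--Tucker (KKT) system of \eqref{GP} says that $(z,\mu)$ is a
critical point of
\[
\cL(z,\mu)=h(z)+c^Tz+\mu^T(Az+b)
\]
on $Y^\circ\times\C^m$. Equivalently,
\begin{equation}\label{KKT}
Az+b=0,\qquad (z,\xi)\in\Lambda\quad\text{for }\xi=-c-A^T\mu .
\end{equation}
Let $I$ be the scheme of solutions $(z,\mu,\theta)$, and let $\pi:I\to P$ be the
projection. Solving for $b$ and $c$ gives
$I\cong\Lambda\times\C^m\times\C^{m\times N}$. Thus $I$ is smooth and
irreducible, and $\dim I=\dim P$. By generic smoothness, $\pi$ is a finite
unramified covering, possibly empty, over the complement of a hypersurface
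$\Sigma\subset P$. Its degree $\delta$ is the \emph{algebraic degree} of
\eqref{GP}. Its monodromy group $G\subset S_\delta$ is the \emph{Galois group}.
It coincides with the Galois group of the solutions over the field $\C(\theta)$,
see \cite{Har}.

\begin{prop}\label{prop:basic}
For generic $\theta$ the following hold.
\begin{itemize}
\item[(i)] At each feasible $z\in Y^\circ$ the map $A:T_z\to\C^m$ is onto. So the
solutions of \eqref{KKT} correspond bijectively to the critical points of
\eqref{GP}, and these are nondegenerate.
\item[(ii)] The critical values are pairwise distinct.
\item[(iii)] We have $\delta>0$ if and only if $r\ge n-m$. In that case $G$ is
transitive.
\end{itemize}
\end{prop}

\begin{proof}
Surjectivity in (i) is generic smoothness of the map $(z,A)\mapsto(A,-Az)$. The
map $\pi$ is unramified at a point exactly when the Hessian of $\cL$,
\begin{equation}\label{bordered}
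\begin{bmatrix}Q_{z,\xi}&(A|_{T_z})^T\\ A|_{T_z}&0\end{bmatrix},
\end{equation}
is invertible. This means that $A|_{T_z}$ is onto and $Q_{z,\xi}$ is
nondegenerate on the $(n-m)$-dimensional space $T_z\cap\ker A$. This completes
(i). Such a point exists if and only if $r\ge n-m$. Since $I$ is irreducible,
(iii) follows.

On a local branch $(z(\theta),\mu(\theta))$ of the covering, the critical value
$\varphi=\cL(z,\mu)$ satisfies
\begin{equation}\label{envelope}
d\varphi=z^Tdc+\mu^T(dA)z+\mu^Tdb .
\end{equation}
So the function $\varphi$ determines the branch, which proves (ii).
\end{proof}

We enlarge $\Sigma$ so that (i) and (ii) hold on its complement.

System \eqref{KKT} intersects $\Lambda$ with a product of two affine subspaces.
They are not independent, because both involve $A$. The next theorem shows that
this does not affect the count. For $h=0$ it is \cite[Theorem~1.4]{MRWW}, which
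is proved there with Chern--Mather classes.

\begin{theorem}\label{thm:bidegree}
For every $Y$ and $h$, the algebraic degree of \eqref{GP} is the bidegree
\[
\delta=\#\big(\Lambda\cap(E\times E')\big),
\]
where $E,E'\subset\C^N$ are independent generic affine subspaces of dimensions
$N-m$ and $m$.
\end{theorem}

\begin{proof}
Take closures in $\PP^N\times\PP^N$. The right hand side is the intersection
number of $\overline\Lambda$ with $\overline E\times\overline{E'}$. The maps
$(z,\xi)\mapsto(Mz+u,\,M^{-T}\xi+u')$, with $M\in GL_N$ and $u,u'\in\C^N$, form a
connected group. It acts transitively on the pairs
\[
E_\theta=\{z:Az+b=0\},\qquad E'_\theta=-c-A^T\C^m\qquad(\rank A=m).
\]
It has five orbits on $\PP^N\times\PP^N$. One is $\C^N\times\C^N$. In two others,
of dimension $2N-1$, exactly one of the two points is at infinity. The last two
are the hypersurface $J=\{\xi^Tz=0\}$ in $\PP^{N-1}\times\PP^{N-1}$ and its
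complement there.

By Kleiman's theorem \cite{Kle}, generic translates of smooth subvarieties of an
orbit are transverse. We apply this in each orbit. In the open one,
$\overline{E_\theta}\times\overline{E'_\theta}$ meets $\overline\Lambda$
transversally in the $\delta$ solutions of \eqref{KKT}. In the next two orbits
both varieties have dimension at most $N-1$, so they do not meet. The rest of
$\overline{E_\theta}\times\overline{E'_\theta}$ lies in $J$ and has dimension
$N-2$. As $\dim J=2N-3$, it remains to show that
$\dim(\overline\Lambda\cap J)\le N-2$.

Suppose that $\overline\Lambda\cap J$ has a component $B$ of dimension $N-1$.
Take a generic point of a divisor over $B$ in the normalization of
$\overline\Lambda$, and local coordinates $(s,y)$ in which the divisor is $s=0$.
Then
\[
z=s^{-\alpha}(u(y)+O(s)),\qquad \xi=s^{-\beta}(w(y)+O(s)),
\]
with $\alpha,\beta>0$, $u,w\neq0$ and $w^Tu=0$. On $\Lambda$ we have
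$\xi^Tdz=dh$, so $\sum d\xi_j\wedge dz_j=0$. The coefficient of
$s^{-\alpha-\beta-1}ds$ gives $\alpha\,u^Tdw=\beta\,w^Tdu$. Together with
$d(w^Tu)=0$ this yields $w^Tdu=0$. Thus $w$ annihilates the tangent space of the
cone over the first projection $B_1\subset\PP^{N-1}$ of $B$. The generic fiber of
$B\to B_1$ therefore has dimension at most $N-2-\dim B_1$, a contradiction.
\end{proof}

We return to problem \eqref{POP} with the data \eqref{family}. Take
\[
Y=\{(x,y)\in\C^{n+m}:\ y_i=h_i(x),\ i=1,\dots,m\},\qquad h=h_0(x).
\]
When the last $m$ columns of $A$ are independent, we can solve $Az+b=0$ for $y$
and substitute in the objective. This turns \eqref{GP} into \eqref{family}, up to
a constant in $f_0$. The corresponding open subset of $P$ is the product of the
parameter space of \eqref{family} with $GL_m\times\C^m$. Hence the two families
have the same degree and the same Galois group. By \eqref{local}, the number $r$
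is the one in the introduction. The variety $Y$ is an affine subspace exactly
when $d_1=\dots=d_m=1$.

Let $d_i=\deg f_i$ and let $F_i$ be the leading form of $f_i$. It is fixed if
$d_i\ge2$, and it is a generic linear form if $d_i=1$. Consider the condition
\begin{equation}\label{star}
\begin{gathered}
\nabla F_0(x),\dots,\nabla F_m(x)\ \text{ are linearly independent}\\
\text{whenever }x\in\C^n\setminus\{0\}\text{ and }F_1(x)=\dots=F_m(x)=0 .
\end{gathered}
\end{equation}
By Euler's identity, it says that $F_1,\dots,F_m$ and $F_0,\dots,F_m$ both define
smooth, possibly empty, complete intersections in $\PP^{n-1}$. So it holds for
generic forms, by Bertini's theorem. The bound in the next theorem, and the role
of smoothness at infinity in attaining it, are in \cite{NR}; compare also
\cite[Proposition~13]{Kol}. Our proof is a variant of the count in \cite{NR}.

\begin{theorem}\label{thm:NR}
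For arbitrary $h_0,\dots,h_m$, the family \eqref{family} has $\delta\le\Delta$,
with equality if and only if \eqref{star} holds. If \eqref{star} holds and some
constraint is nonlinear, then $r>n-m$.
\end{theorem}

\begin{proof}
Restrict everything to the affine subspace cut out by the linear constraints.
This does not change $\delta$, $\Delta$, $n-m$ or \eqref{star}, and it does not
increase $r$. So assume $d_1,\dots,d_m\ge2$, where now $m=0$ is allowed. If $m=0$
and $d_0=1$, then $\delta=\Delta=0$ and \eqref{star} holds. Otherwise the set
$S=\{i:d_i\ge2\}$ is nonempty. Put $q=n$ if $d_0\ge2$. If $d_0=1$, put $q=n-1$
and choose coordinates with $F_0=x_n$.

Let $\tilde f_i$ be the homogenization of $f_i$. Let $X\subset\C^n$ be the
feasible variety, which is smooth of pure dimension $n-m$. Its closure
$\overline X$ is a union of components of
$U=\{\tilde f_1=\dots=\tilde f_m=0\}\subset\PP^n$. Let $Z$ be the bundle of lines
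in $\bigoplus_{i\in S}\cO(1-d_i)$ over $\overline X$. It has pure dimension $q$.
Each $\cO(d_i-1)$ with $i\in S$ is very ample, so $\cO_Z(1)$ embeds $Z$ in a
projective space. The Segre class of the bundle is
$\prod_i(1-(d_i-1)H)^{-1}$, with $H$ the hyperplane class
\cite[Chapter~3]{Ful}. Hence
\[
\deg Z=\deg\overline X\cdot D_{n-m}(d_0-1,\dots,d_m-1).
\]
The $q$ equations
\[
\sum_{i\in S}\lambda_i\,\partial\tilde f_i/\partial x_j=0\qquad(j=1,\dots,q)
\]
define a linear section $Z_0$ of $Z$. The gradients of the constraints are
independent on $X$. So over $X$ every solution has $\lambda_0\ne0$ if $d_0\ge2$,
and $\sum\lambda_i\,\partial f_i/\partial x_n\ne0$ if $d_0=1$. Normalizing this
quantity gives the KKT system. Thus the part of $Z_0$ over $X$ consists of
$\delta$ reduced points. The rest of $Z_0$ projects onto the set of points of
$\overline X\setminus X$ where $\nabla F_0,\dots,\nabla F_m$ are dependent.

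The refined B\'ezout inequality \cite[Example~12.3.1]{Ful} bounds the sum of the
degrees of all irreducible components of an intersection by the product of the
degrees. Applied to $Z_0$ and to $U$, it gives $\delta\le\deg Z\le\Delta$. If
$\delta=\Delta$, then $U=\overline X$ and $Z_0$ has no component at infinity.
This is \eqref{star}. Conversely, under \eqref{star} the scheme $U$ is smooth and
transverse to the hyperplane at infinity. Then $\overline X=U$ has degree
$d_1\cdots d_m$, and $Z_0$ lies over $X$. B\'ezout's theorem gives
$\delta=\deg Z=\Delta$.

Finally, assume \eqref{star} and $m\ge1$, and put $F=F_1+\dots+F_m$. The set
$\{\nabla F=0\}$ contains the origin, and $F$ vanishes on it near the origin. By
\eqref{star}, its germ at the origin meets $\{F_2=\dots=F_m=0\}$ only in that
point. So the germ has dimension at most $m-1$. By semicontinuity of fiber
dimension, the map $\nabla F$ has generic rank at least $n-m+1$. Now
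$\sum_{i\ge1}R^{2-d_i}\nabla^2h_i(Rx)$ tends to $\nabla^2F(x)$ as $R\to\infty$.
Every linear combination of the Hessians of $h_0,\dots,h_m$ at a point has rank
at most $r$, by scaling and continuity. Hence $r\ge n-m+1$.
\end{proof}

\section{The Galois group}

We follow the plan of Harris \cite{Har}: a doubly transitive permutation group
that contains a transposition is the full symmetric group. There are two
difficulties. The conditions that two given points be critical are never
independent. Also, nothing is assumed about $Y$ at infinity or along its
singular locus, so critical points may escape there and be permuted while two
others collide. We handle both by looking at the line through two critical
points.

Until Theorem~\ref{thm:galois} we assume $r>n-m$, so that $r\ge2$. We also assume
\begin{equation}\label{lin}
\begin{gathered}
\text{if $Y$ is an affine subspace, then the leading form of $h|_Y$}\\
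\text{is not a power of a linear form.}
\end{gathered}
\end{equation}
Replacing $\C^N$ by the affine span of $Y$ changes neither $r$, $\delta$ nor $G$,
and we do so.

Suppose that $Y$ is not an affine subspace and that, for generic $z$, all forms
$Q_{z,\xi}$ are proportional. Then $Y$ is a hypersurface and $h|_Y$ is affine.
This is classical in projective differential geometry (cf.\ \cite{GH}), and the
proof is short. In \eqref{local} we may assume $\nabla^2\psi_1\neq0$. Then
$\nabla^2\psi_j=\rho_j\nabla^2\psi_1$ for all $j\ge0$, with functions $\rho_j$.
By the symmetry of third derivatives, $d\rho_j$ has zero wedge product with
every row of $\nabla^2\psi_1$. This matrix has generic rank $r\ge2$, so $\rho_j$
is constant. Hence each $\psi_j-\rho_j\psi_1$ is affine, as claimed. In this
situation we absorb $h$ into $c$.

We are therefore in one of the following cases.
\begin{itemize}
\item[(A)] $Y$ is not an affine subspace, and for generic $z$ the forms
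$Q_{z,\xi}$ are not all proportional.
\item[(B)] $Y$ is a hypersurface of degree at least $3$, and $h=0$.
\item[(C)] $Y=\C^n$ and $\deg h\ge3$.
\item[(D)] $Y$ is a quadric hypersurface and $h=0$, or $Y=\C^n$ and $\deg h=2$.
\end{itemize}
In case (D) the critical points are isolated solutions of a system of linear
equations and at most one quadratic equation. So $\delta\le2$, with $\delta=1$ if
$Y=\C^n$, and $G=S_\delta$ by transitivity.

We attach a univariate polynomial to each $z\in Y^\circ$ and $v\in T_z$. If $Y$
is not an affine subspace, project it by a generic linear map onto a
hypersurface in $\C^{n+1}$ of degree $e=\deg Y\ge2$. Let $\Phi$ be the pullback
to $\C^N$ of the irreducible equation of this hypersurface, and put
\[
g_{z,v}(t)=\Phi(z+tv).
\]
In case (C), put $e=\deg h-1$ and
\[
g_{z,v}(t)=v^T\nabla h(z+tv)-v^T\nabla h(z).
\]
We say that $(z,v)$ has \emph{type $k$} if $g_{z,v}$ has degree exactly $e$, has a
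root of multiplicity exactly $k$ at $0$, and has no other multiple root.

\begin{prop}\label{prop:lines}
\begin{itemize}
\item[(i)] If $Y$ is not an affine subspace, a generic pair $(z,v)$ has type $2$.
In particular, the line $z+\C v$ is tangent to $Y$ at no other smooth point.
\item[(ii)] In case (C) there is a pair $(z,v)$ of type $2$ such that
$\nabla^2h(z)v\ne0$ and the map $g_{z,v}:\C\to\C$ has monodromy group $S_e$.
\end{itemize}
\end{prop}

\begin{proof}
(i) The projection takes a generic tangent line of $Y$ to a generic tangent line
of the hypersurface. That is a generic tangent line of a generic plane section,
which is an irreducible curve of degree $e\ge2$. In characteristic zero, only
finitely many tangent lines of such a curve are bitangents or flex tangents, or
pass through one of its singular points or its points at infinity.

(ii) Let $d=\deg h$, and let $F$ be the leading form of $h$. By \eqref{lin} there
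are independent vectors $w_1,w_2$ with $F(w_1)=F(w_2)=0$ such that $F$ is not
identically zero on their span. Let $\gamma x^\alpha y^\beta$ be the term of
$F(xw_1+yw_2)$ with least exponent of $x$. Then $\alpha,\beta\ge1$ and
$\alpha+\beta=d$. Letting first $R\to\infty$ and then $\epsilon\to0$, we get
\[
\gamma^{-1}R^{-d}\epsilon^{-\alpha}\,h(R\epsilon xw_1+Ryw_2)\longrightarrow
x^\alpha y^\beta .
\]
The existence of a pair as in (ii) is stable under small perturbations of degree
at most $d$. Indeed, a simple critical point of $g$ persists, its value stays
different from the other critical values, and the monodromy group can only grow.
So it suffices to treat $x^\alpha y^\beta$. Its derivative along the line
$(t,1-t)$ is
\[
g(t)=t^{\alpha-1}(1-t)^{\beta-1}(\alpha-d\,t).
\]
By Rolle's theorem, $g$ has a critical point in $(0,\alpha/d)$ if $\alpha\ge2$,
and one in $(\alpha/d,1)$ if $\beta\ge2$. At least one of them occurs. Counting
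degrees shows that they are simple and that all other critical points lie in
$\{0,1\}$, with value $0$. The first has a positive value and the second a
negative value. So either one gives a pair of type $2$ and a transposition in the
monodromy group. The Hessian determinant of $x^\alpha y^\beta$ is
$-\alpha\beta(d-1)x^{2\alpha-2}y^{2\beta-2}$, which is nonzero there.

If the group were imprimitive, L\"uroth's theorem would give $g=g_1\circ g_2$
with polynomials of degree at least $2$. Over a critical value of $g_1$, the
fiber of $g$ has at most $e-2$ points. So $0$ would be the only critical value of
$g_1$, and $g_1$ would be a power of a linear polynomial. This is impossible,
since $g$ has the simple root $\alpha/d$. A primitive group containing a
transposition is symmetric.
\end{proof}

\begin{prop}\label{prop:two}
If $\delta\ge2$, then $G$ is doubly transitive. Moreover, an affine function that
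is not constant on $Y$ separates the critical points for generic $\theta$.
\end{prop}

\begin{proof}
The ordered pairs of distinct solutions $(z,\xi,\mu),(z',\xi',\mu')$ of
\eqref{KKT} form an unramified covering $W$ of $P\setminus\Sigma$. We must show
that $W$ is irreducible. Let $W_1$ be a component. It has dimension
$\dim P=N+m+mN$, and it dominates $I$. On it we have $z\ne z'$ and
\begin{equation}\label{pair}
A(z-z')=0,\qquad A^T(\mu-\mu')=\xi'-\xi .
\end{equation}
Conversely, two points of $\Lambda$, together with $\mu,\mu',A$ satisfying
\eqref{pair}, determine $b,c$ and two solutions of \eqref{KKT}. We also note that
\begin{equation}\label{notaffine}
\text{the line $zz'$ cannot be a line in $Y$ on which $h$ is affine.}
\end{equation}
Such a line would be feasible. The objective would be affine on it and critical
at $z$, hence constant. This contradicts Proposition~\ref{prop:basic}(ii).

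Suppose that $\xi=\xi'$ on $W_1$. At a generic point of $W_1$, the point $z'$
then lies in a generic fiber of $\Lambda\to\Xi$. Counting the parameters
$(z,\xi)$, $z'$, $\mu$ and $A$ gives
\[
\dim W_1\le N+(n-r)+m+m(N-1)<\dim P,
\]
because $r>n-m$. So $\xi\ne\xi'$, and hence $\mu\ne\mu'$, at a generic point of
$W_1$.

For $z\ne z'$ and $\mu\ne\mu'$, the linear system \eqref{pair} in $A$ has rank
$m+N-1$. It is solvable exactly on
\[
\mathcal H=\{((z,\xi),(z',\xi'))\in\Lambda\times\Lambda:\
z\ne z',\ (\xi-\xi')^T(z-z')=0\}.
\]
This equation is not an identity. Either a generic secant of $Y$ is not tangent,
or $Y=\C^n$ and $h$ is not affine. So $\mathcal H$ has pure dimension $2N-1$. The
solutions of \eqref{pair} form an affine bundle over
$\mathcal H\times\{\mu\ne\mu'\}$, of total dimension
\[
(2N-1)+2m+(m-1)(N-1)=\dim P.
\]
Thus a dense subset of $W_1$ is dense in the part of this bundle over one
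component $\mathcal H_1$ of $\mathcal H$. It suffices to show that there is only
one possibility for $\mathcal H_1$.

First let $Y$ not be an affine subspace. Let $B$ be the set of pairs $z\ne z'$ in
$Y^\circ$ with $z-z'\in T_z\cap T_{z'}$. Off $B$, the equation of $\mathcal H$ is
a nonconstant affine equation in $(\xi,\xi')$. So the part of $\mathcal H$ over
the complement of $B$ is irreducible, and it dominates $Y\times Y$. Suppose that
$\mathcal H_1$ is another component. The fibers of $\Lambda\times\Lambda$ over
$Y^\circ\times Y^\circ$ have dimension $2N-2n$. Hence $\mathcal H_1$ is the
preimage of a component $B_1$ of $B$ of dimension $2n-1$, and $B_1$ dominates the
first factor. For generic $z$, the fiber $B_{1,z}$ has pure dimension $n-1$. By
Proposition~\ref{prop:lines}(i), the map $B_{1,z}\to\PP(T_z)$,
$z'\mapsto[z'-z]$, is not dominant. So its fibers are infinite, and for
$z'\in B_{1,z}$ the line $zz'$ contains infinitely many points of $B_{1,z}$. This
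line lies in $Y$. By the equation of $\mathcal H$, the derivative of $h$ along
the line takes the same value at all these points, so it is constant. This
contradicts \eqref{notaffine}.

Now consider case (C). The substitution $z=u+tv$, $z'=u+t'v$ identifies
$\mathcal H\times\{t\ne t'\}$ with
\[
\{(u,v,t,t'):\ v\ne0,\ t\ne t',\ g_{u,v}(t)=g_{u,v}(t')\}.
\]
A component that does not dominate the $(u,v)$-space has two-dimensional fibers
over its image. On it $g_{u,v}$ is constant, so \eqref{notaffine} excludes it. By
Proposition~\ref{prop:lines}(ii), $g_{u,v}$ has doubly transitive monodromy for
all $(u,v)$ in a nonempty Euclidean open set. The fibers over this set are
irreducible curves. So only one component is dominant.

In both cases $\mathcal H_1$ is unique. On it, either $(z,z')$ is generic in
$Y\times Y$, or $Y=\C^n$ and $z-z'$ has generic direction. This gives the last
assertion.
\end{proof}

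Next we choose the point and the direction of a collision.

\begin{prop}\label{prop:triple}
In cases (A), (B) and (C) there are $(z,\xi)\in\Lambda$ and $v\in T_z$ such that
$Q=Q_{z,\xi}$ satisfies
\[
\rank Q=r,\qquad Q(v,v)=0,\qquad Q(v,\cdot)\ne0,
\]
and $(z,v)$ has type $2$ in cases (A) and (C), and type $3$ in case (B).
\end{prop}

\begin{proof}
(A) Fix a generic $z$. The vectors $v$ for which $(z,v)$ does not have type $2$
lie in a hypersurface of $T_z$. The affine family $Q_{z,\xi}$ contains infinitely
many pairwise nonproportional forms of rank $r$. They are squarefree, as $r\ge2$.
So only finitely many of them have their zero set inside that hypersurface. Take
any other one, and a generic point $v$ on a component of its zero set that is not
in the hypersurface. The radical of $Q$ has codimension $r\ge2$, so
$Q(v,\cdot)\ne0$.

(C) The pair in Proposition~\ref{prop:lines}(ii) lies on the hypersurface
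$v^T\nabla^2h(z)v=0$. Since $\nabla^2h(z)v\ne0$, the projection of this
hypersurface to the $z$-space is a submersion there. Nearby pairs on the
hypersurface still have type $2$. So we may move $z$ until
$\rank\nabla^2h(z)=r$.

(B) Here $\Phi$ is the equation of $Y$. Take $\xi=\nabla\Phi(z)$. Then $Q$ is the
restriction to $T_z$ of the second derivative $\Phi''$. We use the classical
theory of asymptotic curves. Cut $Y$ by a generic affine $3$-space through a
generic point. This gives an irreducible surface of degree $e\ge3$. On a small
open piece $U$ of it, $Q$ has rank $r$ and is nondegenerate on the tangent planes
of $U$. Choose holomorphic vector fields $v,w$ tangent to $U$ with
$Q(v,v)=Q(w,w)=0$ and $Q(v,w)\ne0$. Write $\partial_v,\partial_w$ for the
derivatives along them. Differentiating $\nabla\Phi^Tv=0$ shows that
$\partial_vv$ is tangent to $U$ and that $\partial_wv$ is not. Write
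$\partial_vv\equiv\kappa w$ modulo $v$.

If $\kappa$ vanishes identically, the integral curves of $v$ are pieces of lines.
This cannot happen for both $v$ and $w$. Otherwise a quadric through three nearby
lines of one family would contain an open set of lines of the other, and hence
the surface. After exchanging $v,w$ and shrinking $U$, we may assume that
$\kappa$ has no zeros. Differentiating $\Phi''(v,v)=0$ along $v$ gives
\[
\Phi'''(v,v,v)=-2\kappa\,Q(v,w)\ne0 .
\]
So $0$ is a root of $g_{z,v(z)}$ of multiplicity exactly $3$. The vectors
$v,\partial_vv,\partial_wv$ are independent, so the directions $[v(z)]$ fill an
open subset of $\PP^2$. Thus $g_{z,v(z)}$ has degree $e$ on a dense open subset
of $U$. Finally, the map $\Psi(z,t)=z+tv(z)$ from $U\times\C$ to $\C^3$ has
Jacobian
\[
\det(v+t\,\partial_vv,\ w+t\,\partial_wv,\ v)=\kappa\,t^2\det(w,\partial_wv,v).
\]
This is nonzero for $t\ne0$. So $\Phi\circ\Psi$ defines a reduced divisor in
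$U\times(\C\setminus\{0\})$. Therefore the nonzero roots of $g_{z,v(z)}$ are
simple for $z$ in a dense open subset of $U$.
\end{proof}

\begin{prop}\label{prop:transp}
In cases (A), (B) and (C), the group $G$ contains a transposition.
\end{prop}

\begin{proof}
\emph{Step 1: a double critical point.}
Take $(z_0,\xi_0,v_0)$ from Proposition~\ref{prop:triple}, and write
$T=T_{z_0}$ and $Q=Q_{z_0,\xi_0}$. Let $v_0^\perp$ be the kernel of
$Q(v_0,\cdot)$. The form induced on $v_0^\perp/\C v_0$ has rank
$r-2\ge n-m-1$. So there is a subspace $K\subset v_0^\perp$ of dimension $n-m$ on
which $Q$ has radical exactly $\C v_0$. Choose $A$ with $T\cap\ker A=K$ whose
first row $a_1^T$ restricts to $-Q(v_0,\cdot)$ on $T$. Put $b=-Az_0$ and
$c=-\xi_0$, and call these data $\theta_0$. Then $(z_0,0)$ is a critical point of
$\cL$. The kernel of the Hessian \eqref{bordered} is spanned by $(v_0,\eta_0)$,
where $\eta_0=(1,0,\dots,0)^T$.

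We claim that the third derivative of $\cL$ along this kernel can be made
nonzero. It may be computed on any curve $(\gamma(t),t\eta_0)$ with $\gamma$ in
$Y$, $\gamma(0)=z_0$ and $\gamma'(0)=v_0$. It equals
\begin{equation}\label{third}
\frac{d^3}{dt^3}\Big|_{t=0}\big(h(\gamma)-\xi_0^T\gamma\big)+3\,a_1^T\gamma''(0).
\end{equation}
In case (A), type $2$ gives
$\nabla\Phi(z_0)^T\gamma''(0)=-\Phi''(v_0,v_0)\ne0$, so $\gamma''(0)\notin T$.
Since $a_1$ was prescribed only on $T$, we can choose it so that \eqref{third} is
nonzero. In case (B), type $3$ allows us to take
$\gamma=z_0+tv_0+t^3w+\cdots$ with $w\notin T$. Then \eqref{third} is
$-6\,\xi_0^Tw\neq0$. In case (C), take $\gamma=z_0+tv_0$. Then \eqref{third} is
$g_{z_0,v_0}''(0)\ne0$.

By the Morse lemma with parameters and Weierstrass preparation, $I$ is given near
$(z_0,0,\theta_0)$ by a single equation $t^2=\sigma(\theta)$ in $\C\times P$. As
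$I$ is smooth, $d\sigma\neq0$. So $D=\{\sigma=0\}$ is a smooth hypersurface germ.
It lies in $\Sigma$, and a small loop around it exchanges two branches of the
covering.

\emph{Step 2: the conormal direction of $D$.}
Over $\theta_1\in D$ lies a degenerate solution $(z_1,\xi_1,\mu_1)$ near
$(z_0,\xi_0,0)$. Its Hessian has a kernel vector $(v_1,\eta_1)$ near
$(v_0,\eta_0)$. In particular $v_1\neq0$, $\eta_1\ne0$, and $A|_{T_{z_1}}$ is
onto. The kernel equations give $Av_1=0$ and $Q_{z_1,\xi_1}(v_1,v_1)=0$. So
$g_{z_1,v_1}$ vanishes at $0$ to order at least $2$, and at least $3$ in case
(B). By continuity, $(z_1,v_1)$ has the same type as $(z_0,v_0)$.

Arrange the data as the matrix
$\left[\begin{smallmatrix}0&c^T\\ b&A\end{smallmatrix}\right]$. Covectors on $P$
are then also matrices with upper left entry $0$. The image of $d\pi$ at the
degenerate solution is the tangent space of $D$. Linearize the KKT system and
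pair it with the kernel vector. This shows that the image is annihilated by the
derivative of the right hand side of \eqref{envelope} in the direction
$(v_1,\eta_1)$. Hence $d\sigma(\theta_1)$ is a nonzero multiple of
\[
\Omega=\begin{bmatrix}0\\ \eta_1\end{bmatrix}\begin{bmatrix}1&z_1^T\end{bmatrix}
+\begin{bmatrix}1\\ \mu_1\end{bmatrix}\begin{bmatrix}0&v_1^T\end{bmatrix}.
\]
This matrix has rank two. Its row space is the span of $(1,z_1^T)$ and
$(0,v_1^T)$, which represents the line $z_1+\C v_1$.

\emph{Step 3: no other branch moves.}
Work near a point of $D$ at which $\Sigma$ is smooth, so that $\Sigma=D$ locally.
Take local coordinates $(\sigma,y)$ on $P$. Let $\tau\in G$ be the monodromy
around $D$, and let $k$ be its order. After the substitution $\sigma=s^k$ all
branches are single valued. They are algebraic, so they are meromorphic along
$s=0$. The permutation $\tau$ acts by $s\mapsto\zeta s$, where
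$\zeta=\exp(2\pi i/k)$.

Let $(z,\mu)$ be any branch moved by $\tau$, and let $(z',\mu')$ be its image.
The difference $\varphi-\varphi'$ of their critical values is nonzero. It has the
form $\varphi(s,y)-\varphi(\zeta s,y)$, so it has no term of degree $0$ in $s$.
Therefore
\[
\varphi-\varphi'=s^\nu(u(y)+O(s)),\qquad \nu\ne0,\quad u\not\equiv0 .
\]
Choose $\theta_1=(0,y_1)\in D$ with $u(y_1)\ne0$. Along $y=y_1$ we have
\[
d(\varphi-\varphi')=\tfrac\nu k\,s^{\nu-k}\big(u(y_1)\,d\sigma+O(s)\big).
\]
On the other hand, \eqref{envelope} gives
\[
d(\varphi-\varphi')=
\begin{bmatrix}1\\ \mu\end{bmatrix}\begin{bmatrix}1&z^T\end{bmatrix}
-\begin{bmatrix}1\\ \mu'\end{bmatrix}\begin{bmatrix}1&z'^T\end{bmatrix}.
\]
These matrices have rank at most two, and after rescaling they converge to
$\Omega$ as $s\to0$. So their row spaces converge to that of $\Omega$. In other
words, the line through $z(s)$ and $z'(s)$ converges to $z_1+\C v_1$.

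Parametrize these lines as $w(s)+t\,v(s)$, with $w(s)\to z_1$ and $v(s)\to v_1$.
In cases (A) and (B), restrict $\Phi$ to them. In case (C) the lines are
feasible, and we take the derivative of the objective along them. In each case we
obtain polynomials in $t$ of degree at most $e$. They vanish at the two distinct
points $z(s),z'(s)$, and they converge to $g_{z_1,v_1}$. The limit has degree
exactly $e$, so the roots stay bounded. Hence $z(s)$ is holomorphic at $s=0$, and
$z'(s)=z(\zeta s)$ has the same limit. This limit is a multiple root of
$g_{z_1,v_1}$, so it is the point $z_1$. Since $A|_{T_{z_1}}$ is onto,
$\mu(s)\to\mu_1$ as well. Thus $(z,\mu)$ is one of the two branches of Step~1,
and $\tau$ is a transposition.
\end{proof}

We now drop the standing assumptions and state the main theorem.

\begin{theorem}\label{thm:galois}
Let $Y\subset\C^N$ be any irreducible variety of dimension $n$, let $h$ be any
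polynomial, and let $1\le m<n$.
\begin{itemize}
\item[(i)] If $r>n-m$ and \eqref{lin} holds, then the Galois group of \eqref{GP}
is $S_\delta$. Each coordinate that is not constant on $Y$ takes $\delta$
distinct values at the critical points, for generic data.
\item[(ii)] If $r=n-m$, the critical points have exactly $k=\deg\Xi$ distinct
multiplier vectors, and $G$ permutes these as $S_k$. So $G=S_\delta$ if
$k=\delta$, and $G$ is imprimitive if $1<k<\delta$.
\item[(iii)] For arbitrary $h_0,\dots,h_m$, if some constraint in \eqref{family}
is nonlinear and \eqref{star} holds, then \eqref{POP} has algebraic degree
$\Delta$ and Galois group $S_\Delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions~\ref{prop:two} and~\ref{prop:transp} and the
discussion of case (D). Part (iii) follows from (i) and Theorem~\ref{thm:NR}.

In (ii) we have $\dim\Xi=N-m\ge1$. For given data, $\mu$ and $\xi$ determine each
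other. The vectors $\xi$ lie in the intersection of $\Xi$ with the generic affine
$m$-space $-c-A^T\C^m$. By the uniform position theorem \cite[p.~111]{ACGH},
applied to a generic curve section of $\Xi$, the monodromy group of these $k$
points is $S_k$. The vectors $\xi$ that occur in solutions form a nonempty
invariant subset, so all $k$ occur. The solutions with a given $\xi$ form a block
for $G$.
\end{proof}

\begin{remark}
The rank condition in (i) cannot be weakened to $r\ge n-m$. Take
$h_0=x_1^d+\dots+x_{n-m}^d$ with $d\ge3$ and $n-m\ge2$, and $h_1=\dots=h_m=0$.
The constraints only eliminate the last $m$ variables. We have $r=n-m$ and
$\delta=(d-1)^{n-m}$, and $G$ is the abelian group $(\mathbb Z/(d-1))^{n-m}$.
\end{remark}

\begin{exm}
Minimize $c^Tx$ subject to $x_1^d+\dots+x_n^d+a^Tx+b=0$, where $n,d\ge2$.
Condition \eqref{star} holds, so the Galois group is the symmetric group on
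$d(d-1)^{n-1}$ letters. For $a=0$ we saw in the introduction that the degree is
the same and the group is solvable. So it is not enough to perturb the objective
and the constant terms.
\end{exm}

\begin{corollary}\label{cor:rational}
In Theorem~\ref{thm:galois}(i), suppose that $Y$ and $h$ are defined over $\Q$.
The following holds for a set of integer data $\theta$ of density one. At every
critical point, the objective value and each coordinate that is not constant on
$Y$ have degree exactly $\delta$ over $\Q$, and their minimal polynomials have
Galois group $S_\delta$. If $\delta\ge5$, none of these numbers is expressible by
radicals. This applies in particular to every local optimizer in $Y^\circ$.
\end{corollary}

\begin{proof}
The $\delta$ values of any one of these quantities are the roots of a polynomial
over $\Q(\theta)$. They are distinct. So this polynomial has group $S_\delta$
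over $\C(\theta)$, and hence over $\Q(\theta)$. By Hilbert's irreducibility
theorem, the group is preserved by all rational specializations outside a thin
set, and the integer points of a thin set have density zero
\cite[\S\S3.3--3.4]{Ser}. Local optimizers in $Y^\circ$ are critical by
Proposition~\ref{prop:basic}(i).
\end{proof}

When there are inequality constraints, the corollary applies to each of the
finitely many active sets that satisfy its hypotheses.

\section{Some special cases}

\subsection{Generic objectives}

If the objective is generic of degree at least two, the constraints need not be
perturbed at all.

\begin{corollary}\label{cor:generic}
\begin{itemize}
\item[(i)] Let $Y$ be any irreducible variety of dimension $n\ge1$. The critical
points on $Y^\circ$ of a generic polynomial of degree $d_0\ge2$ have full
symmetric Galois group.
\item[(ii)] Let $0\le m<n$, and let $f_0,\dots,f_m$ be generic of any positive
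degrees. Then \eqref{POP} has Galois group $S_\Delta$.
\end{itemize}
\end{corollary}

\begin{proof}
Suppose that an irreducible subfamily meets the open set over which the critical
points of a family form an unramified covering. Then it has the same degree, and
its monodromy group is a subgroup of that of the family.

(i) If $Y$ is a line, the derivative of the objective is a generic univariate
polynomial. Otherwise fix a generic $h$ of degree $d_0$. It has $r=n$. Consider
the variety $Y\times\C$ with the polynomial $h(z)+u^2$ and $m=1$. The rank is now
$n+1$ and \eqref{lin} holds, so Theorem~\ref{thm:galois}(i) applies. Eliminating
$u$ gives the objectives $h+(a^Tz)^2+c^Tz$ on $Y$, up to constants. This
subfamily contains $h$.

(ii) If some constraint is nonlinear, fix generic nonlinear terms and use
Theorem~\ref{thm:galois}(iii). Otherwise fix the constraints and use (i) when
$d_0\ge2$. In the remaining case $\Delta=0$.
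\end{proof}

So the generic problem with $\Delta>0$ is solvable by radicals exactly when
$\Delta\le4$. By \eqref{NRnumber}, this happens in three situations:
\begin{itemize}
\item all constraints are linear and $(d_0-1)^{n-m}\le4$;
\item one constraint is quadratic, the others are linear, and $d_0=1$;
\item one constraint is quadratic, the others are linear, $d_0=2$ and $n-m=1$.
\end{itemize}

The same reasoning covers sparse problems with generic coefficients, as in
\cite{LMR}. Suppose that every support contains $1,x_1,\dots,x_n$, that some
constraint is nonlinear, and that for each $j$ some support contains a power
$x_j^k$ with $k\ge2$. Specializing the coefficients shows that $r=n$. Hence the
Galois group is the full symmetric group.

\subsection{Quadratically constrained quadratic programming}

Let $h_i=x^TM_ix$, with fixed nonzero symmetric matrices $M_0,\dots,M_m$. Then
$r$ is the largest rank in their linear span. The Galois group is the full
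symmetric group as soon as this span contains one matrix of rank greater than
$n-m$. This is the case whenever the objective is strictly convex.

\begin{exm}
Take the diagonal forms $h_i=\sum_{j=1}^n j^{\,i}x_j^2$ for $i=0,\dots,m$. By the
Vandermonde determinant, a nonzero common zero of $h_1,\dots,h_m$ has at least
$m+1$ nonzero coordinates. For the same reason the matrix $(j^{\,i}x_j)$ then has
rank $m+1$. So \eqref{star} holds. These explicit forms give the degree
$2^m\binom nm$ of \cite[\S3.2]{NR}, with full symmetric Galois group.
\end{exm}

\subsection{Nearest point problems}

Let $Y$ be defined over $\R$ and have a smooth real point, and let $h=z^Tz$. Then
\eqref{GP} asks for the point nearest to $-c/2$ on a generic affine section of
$Y$, and $\delta$ is the Euclidean distance degree \cite{DHOST} of that section.
At a smooth real point $z$, the form $Q_{z,2z}$ is positive definite on the real
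tangent space. So $r=n$. Condition \eqref{lin} holds since $n\ge2$. Therefore the
Galois group is $S_\delta$ for every such $Y$ and every $1\le m<n$.

This answers the question of \cite{Duf} for the family of generic affine sections
of any such variety. For instance, a single generic affine constraint changes the
group of low rank matrix approximation to the full symmetric group on the
critical points.

\subsection{Second order and $p$-th order cone programming}

Let $p\ge2$ be an integer. Minimize a generic linear function of $x\in\R^q$ under
$k$ active constraints
\[
u_{i0}(x)\ \ge\ \|(u_{i1}(x),\dots,u_{i\rho_i}(x))\|_p\qquad(i=1,\dots,k),
\]
where $\rho_i\ge2$ and the $u_{ij}$ are generic affine functions. Put
$R=\sum\rho_i$, and assume $k<q<R+k$. We count the critical points at which no
constraint is at the vertex of its cone. After absorbing signs into the $u_{ij}$,
this is problem \eqref{GP} with $h=0$ and $m=R+k-q$. The variety $Y$ is the
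product of the cones $u_{i0}^p=\sum_{j\ge1}u_{ij}^p$. It has dimension $R$.

The closure of $\Lambda$ is the product of the conormal varieties of these cones.
They are bihomogeneous, so their bidegree polynomials multiply
\cite[Chapter~8]{MS}. The nonzero bidegrees of the $i$-th factor are the polar
degrees $p(p-1)^j$ of a smooth projective hypersurface, for $0\le j<\rho_i$. The
$j$-th one uses $j+1$ equations in $\xi$. Theorem~\ref{thm:bidegree} imposes $q$
equations in $\xi$, and so
\begin{equation}\label{cone}
\delta=p^k(p-1)^{q-k}\cdot
\#\Big\{(j_1,\dots,j_k)\in\mathbb Z^k:\ 0\le j_i<\rho_i,\ \sum j_i=q-k\Big\}.
\end{equation}

The variety $\Xi$ is the product of the dual cones. It has dimension $R$, so
$r=R-k$, and its degree is $p^k(p-1)^{R-k}$. If $R>q$, then
Theorem~\ref{thm:galois}(i) applies. If $R=q$, then $\delta=\deg\Xi$ and
Theorem~\ref{thm:galois}(ii) applies. If $R<q$, then $\delta=0$. Hence the Galois
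group is the full symmetric group in every case.

\begin{exm}
For $(p,q,k)=(2,5,3)$ with all $\rho_i=3$, formula \eqref{cone} gives $48$. For
$(p,q,k)=(4,4,1)$ with $\rho_1=5$, it gives $108$. These agree with the
computations in \cite[\S\S3.3--3.4]{NR}, and the groups of the two families are
$S_{48}$ and $S_{108}$.

In general, \eqref{cone} reaches the bound $p^k(p-1)^{q-k}\binom{q-1}{k-1}$ of
\cite{NR} if and only if every $\rho_i>q-k$. The weaker condition $R+k>q$, given
for sharpness in the February 2008 arXiv version of that paper, does not suffice.
For $p=k=\rho_1=\rho_2=2$ and $q=4$, the bound is $12$ and the degree is $4$.
\end{exm}

\end{document}
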